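\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

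\title{Library-Free Learning of Lifted Sparse Models:\\
Optimal Dimension Exponents for Known and Unknown Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted polynomial models are learned by fitting a few monomials in the state and in non-polynomial generators, such as sines and cosines. For $n$ states and degree $D$, sparse regression handles a library whose size is of order $n^D$. For ordinary polynomials the degree can be removed from this exponent, but the known argument fails under identities such as $\sin^2+\cos^2=1$. We prove that, for arbitrary real-analytic generators, the exponent is controlled by the number $s$ of monomials, whatever their degree. For every fixed list of univariate generators, the model is identified from $\Oc(\log n)$ noisy samples in time $n^{\Oc(\log 2s)}$, up to factors independent of $n$. If the generators are unknown, the states that enter the model are found in time $\Oc(n^s\log n)$. For statistical query algorithms, the first exponent is optimal up to a constant factor, already for sine and cosine, and the second is exactly optimal. Generators of several states are covered with larger exponents, and the samples may come from one randomly excited trajectory. If the degree in each single state is bounded, the entire cost is quasi-polynomial in $n$, $s$, and $2^D$. The proofs continue second moments of the model to the complex zeros and poles of the generators.
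\end{abstract}

\section{Introduction}
The sparse identification of nonlinear dynamics (SINDy) selects a few terms from a library of candidate functions \citep{brunton2016}. When the candidates are monomials in the state and in suitable non-polynomial \emph{generators}, the identified model can be lifted to a polynomial system and analyzed by sum-of-squares programming \citep{papachristodoulou2005}. \citet{itani2026} show how to learn such models in a way that keeps the lifted manifold invariant, and they single out the size of the library as the computational bottleneck. Their method KINDy replaces a conservative degree bound by an estimate of the true degree $d^\star$. Even with a perfect estimate, however, the library has on the order of $n^{d^\star}$ columns, and the rank condition behind their guarantee requires as many samples. Compressed sensing lowers the number of samples for polynomial libraries \citep{schaeffer2018} but still forms the library, whereas sublinear-time transforms \citep{choi2021} rely on specially structured sampling points. Does the degree have to appear in the exponent of $n$ at all?

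For ordinary polynomials it does not. \citet{andoni2014} learn a polynomial with $s$ terms from noisy uniform or Gaussian samples in time polynomial in $n$ and $s$, with a factor that depends on the degree. They correlate the \emph{squared} measurements with orthogonal polynomials, using the fact that leading terms cannot cancel in a sum of real squares. Generators destroy this property, as $\sin^2+\cos^2=1$ shows. For a general function of few variables under a product law, \citet{joshi2024} characterize the optimal exponent of $n$ for statistical query algorithms by a leap complexity of the function. This quantity can be as large as the number of variables involved, as for a Boolean parity, which is a single monomial. To our knowledge, no bound in terms of the sparsity was known for non-polynomial generators.

We show that such a bound holds for all real-analytic generators. If they are univariate, every state that enters the model is revealed by a second moment involving at most
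\[
\min\{s,\ 1+\lfloor c\ln s\rfloor\}
\]
states, where $c$ counts the complex zeros and poles of the generators (Theorem~\ref{thm:witness}). A version for generators of several states holds as well. This leads to a screening method that needs $\Oc(\log n)$ samples, forms no library, and does not evaluate the generators (Theorem~\ref{thm:screen}). It therefore also applies to generators with unknown parameters, which \citet{itani2026} list as future work, and to sums of products of entirely unknown functions \citep{beylkin2009}. For known generators we obtain exact recovery at a quasi-polynomial cost (Theorem~\ref{thm:quasi}). Finally, the exponents $\log s$ and $s$ are necessary for statistical query algorithms (Theorem~\ref{thm:lower}). In this sense, lifted models are harder to learn than polynomial ones.

We take the use of squared measurements from \citet{andoni2014}. Logarithmic bounds obtained by discarding a fixed fraction of the terms per coordinate are familiar from discrete mixture models \citep{wigderson2016,chen2019}. The new ingredient is a way to discard terms despite arbitrary algebraic identities. We take leading coefficients at complex zeros and poles of the generators, which commutes with squaring, until the remaining function has constant phase.

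Section~\ref{sec:problem} states the problem. Section~\ref{sec:witness} contains the structural result, and Section~\ref{sec:method} the algorithms and lower bounds. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. All proofs are collected in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $x_i$ for the components of $\x\in\R^n$ and $\x_S$ for those with indices in $S\subseteq\{1,\dots,n\}$. The complement of $S$ is $S^c$, and $\im$ is the imaginary unit. For a Laurent series $u$ in $\zeta$, $[\zeta^q]u$ is the coefficient of $\zeta^q$ and $\ord u$ is the smallest exponent with a nonzero coefficient, where $\ord 0=\infty$. Costs count arithmetic operations and evaluations of known functions. Throughout, $n\ge2$, $s,D\ge1$, and $\delta\in(0,1/2]$.

\section{Problem formulation}
\label{sec:problem}
Let $U\subseteq\R$ be an open interval and consider the system $\dot\x=\mathbf f(\x)$ on $U^n$. The components of $\mathbf f$ are learned separately, and $f$ denotes one of them. Let $\Gc$ be a family of real-valued, real-analytic functions, each defined on some $U^p$. A \emph{generator} is a member of $\Gc$ applied to $p$ distinct coordinates. We treat the coordinates themselves as generators whenever they occur in the model.

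\begin{assumption}
\label{ass:model}
The function $f$ has a representation
\begin{equation}
\label{eq:model}
f(\x)=\sum_{l=1}^{s}\xi_l M_l(\x),\qquad \xi_l\in\R,\qquad \sum_{l=1}^s|\xi_l|\le B,
\end{equation}
where each monomial $M_l$ is a product of at most $D$ generators. For every $i$, the generators in \eqref{eq:model} that have $x_i$ as an argument have altogether at most $\nu$ distinct arguments. \hfill$\square$
\end{assumption}
The arguments other than $x_i$ are the \emph{neighbors} of $x_i$. Thus $\nu=1$ means that all generators are univariate. The generators may satisfy any algebraic identities, and \eqref{eq:model} need not be unique. An index $i$ is \emph{active} if $f$ depends on $x_i$, and $J$ denotes the set of active indices.

\begin{assumption}
\label{ass:data}
We observe $\av_t$, $\w_t$, and $y_t$ for $t=1,\dots,N$, where
\[
\x_t=\av_t+\w_t,\qquad y_t=f(\x_t)+\epsilon_t .
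\]
Given $\av_t$ and all earlier samples, $\w_t$ is uniform on $[-\rho,\rho]^n$ and $\epsilon_t\sim\Nc(0,\sigma^2)$ is independent of $\w_t$. Moreover, $\av_t+[-\rho,\rho]^n\subseteq\Kc^n$ for a fixed compact interval $\Kc\subset U$ and a fixed $\rho>0$. \hfill$\square$
\end{assumption}
A constant $\av_t$ gives independent uniform samples, as in the experiment of \citet{itani2026} after rescaling the states. In general, $\av_t$ may depend on the past in any way. For instance, it may be the state that a controlled trajectory has reached just before it receives the known random kick $\w_t$. Neither stationarity nor mixing is assumed, and the states may be strongly correlated.

\paragraph{Problem statement.}
Given the data and the bounds in the assumptions, find $J$ and, for known generators, find $f$. We seek the smallest \emph{dimension exponent} $k$ for which this takes time $\Oc(n^k\log n)$ with the other parameters fixed. The difficulty lies in finding $J$, since $|J|\le\nu sD$ and the remaining regression has a size independent of $n$. For differential-algebraic generators, the lifted polynomial model then follows from the chain rule \citep[Section~3]{itani2026}.

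\section{Second-moment witnesses for lifted models}
\label{sec:witness}
\paragraph{Witnesses.}
For a probability measure $\mu$ on $\Kc^n$ and a function $h$, we average out the coordinates outside $S$ by
\[
(E_Sh)(\x_S)=\int h(\x_S,\x'_{S^c})\,\mu(\dd\x').
\]
First moments do not suffice to find $J$. Under the uniform law on $[-\pi,\pi]^n$, the monomial $f=\sin x_1\cdots\sin x_D$ has $E_Sf=0$ unless $S$ contains all $D$ active indices. We therefore use $f^2$.

\begin{definition}[Witness]
A set $S\ni i$ is a witness for $i$ if $E_Sf^2$ depends on $x_i$ for every absolutely continuous probability measure $\mu$ on $\Kc^n$. \hfill$\square$
\end{definition}

\paragraph{Zeros and poles of the generators.}
Let $\z$ be a finite list of nonzero real-analytic functions on $U$. Choose a finitely generated field extension of $\C$ that consists of meromorphic functions on $U$ and contains $\z$, for example $\C(\z)$. It is the function field of a normal projective variety $X$, which is obtained by normalizing any projective model.

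\begin{definition}[Pole number]
The pole number of $\z$ is the least number, over all these choices, of prime divisors of $X$ along which some entry of $\z$ has a zero or a pole. \hfill$\square$
\end{definition}
The pole number is always finite and does not increase when entries are removed. For $\z=(x,\cos x,\sin x)$, take $X=\mathbb P^1\times\mathbb P^1$ with coordinates $(x,e^{\im x})$. The relevant divisors are $x\in\{0,\infty\}$ and $e^{\im x}\in\{0,\infty,\pm1,\pm\im\}$, so the pole number is at most $8$. The geometry enters the proofs only through the following expansions.

\begin{lemma}[Arcs]
\label{lem:arcs}
Let $\z$ have pole number at most $c$, let $\Phi\ni1$ be a finite set of monomials in $\z$, and let $V=\spn_\C\Phi$. There is a finite set $\Ic$ of $\C$-algebra homomorphisms $\iota$ from $\C[\z]$ to the convergent Laurent series in $\zeta$, called arcs, such that the following holds for $\ord_\iota u:=\ord\iota(u)$.
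\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep,topsep=2pt]
\item The vectors $(\ord_\iota\varphi)_{\varphi\in\Phi}$, $\iota\in\Ic$, have finite entries and take at most $c$ distinct values.
\item Let $(p_\varphi)_{\varphi\in\Phi}$ be a rational probability vector with common denominator $d$. If $u\in V$ satisfies $\ord_\iota u\ge\sum_\varphi p_\varphi\ord_\iota\varphi$ for all $\iota\in\Ic$, then $u^d$ is a constant multiple of $\prod_\varphi\varphi^{dp_\varphi}$. \hfill$\square$
\end{enumerate}
\end{lemma}

For the model \eqref{eq:model}, freeze all coordinates but one at real values and list the generators that do not vanish identically as functions of the remaining coordinate. Let $c$ be the supremum of the pole numbers of these lists. If $\Gc$ is finite and univariate, then $c$ is at most the pole number of $\Gc$, regardless of $n$, $s$, and $D$. If $\Gc$ is a finite family of rational functions of the arguments and their sines and cosines, the same choice $X=\mathbb P^1\times\mathbb P^1$ bounds $c$ in terms of $\Gc$ and $\nu$. In case $c=\infty$, the minimum below is read as $s$.

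\begin{theorem}[Small witnesses]
\label{thm:witness}
Under Assumption~\ref{ass:model}, every active index has a witness of size at most
\begin{equation}
\label{eq:k}
\nu\,\min\{s,\ 1+\lfloor c\ln s\rfloor\}.
\end{equation}
If $\Gc$ is univariate and $\sum_a u_a^2=1$ has only constant solutions $u_a\in\R[\Gc]$, then every active index has a witness of size one. \hfill$\square$
\end{theorem}
The second statement covers algebraically independent generators and is essentially the observation of \citet{andoni2014}. For univariate generators, larger witnesses can thus only be forced by identities of the type $\sin^2+\cos^2=1$.

\section{Library-free SINDy}
\label{sec:method}
\paragraph{Screening without the generators.}
Let $\chi_0=1,\chi_1,\dots$ be the Legendre polynomials on $[-\rho,\rho]$. Given integers $k,m$ and a threshold $\gamma>0$, we compute
\begin{equation}
\label{eq:stat}
T_{S,b,b'}=\frac1N\sum_{t=1}^N y_t^2\prod_{j\in S}a_{t,j}^{\,b'_j}\,\chi_{b_j}(w_{t,j}),
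\qquad |S|\le k,\quad b,b'\in\{0,\dots,m\}^S .
\end{equation}
An index $i$ is selected if one of the statistics with $i\in S$ and $b_i\ge1$ has modulus at least $\gamma/2$. We call $\Gc$ \emph{compact} if its members of each arity $p\le\nu$ form a compact set in the uniform norm on $\Kc^p$.

\begin{theorem}[Recovery of the active states]
\label{thm:screen}
Fix a compact family $\Gc$, the parameters $s,D,B,\nu,\Kc,\rho,\sigma$, and $\beta>0$. Let $k$ bound the witness sizes in Theorem~\ref{thm:witness} for all models with these parameters, for instance $k=\nu s$. There are $m$, $\gamma$, and $\Gamma$, independent of $n$ and $\delta$, with the following property. Suppose that Assumptions~\ref{ass:model} and~\ref{ass:data} hold and that, for each active $i$, the values of $f$ differ by at least $\beta$ at two points of $\Kc^n$ that differ only in $x_i$. If $N\ge\Gamma\ln(n/\delta)$, then the screening returns exactly $J$ with probability at least $1-\delta$, at cost at most $\Gamma Nn^k$. \hfill$\square$
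\end{theorem}
Compact families include finite lists and continuously parametrized families with parameters in a compact set. By Montel's theorem, they also include the family of \emph{all} functions that are real on $U$, and holomorphic and bounded by a given constant on a fixed complex neighborhood of $U$. We refer to this case as \emph{unknown generators}. There, Theorem~\ref{thm:screen} applies with $k=s$.

\paragraph{Exact recovery with known generators.}
The constant $\Gamma$ comes from a compactness argument. To quantify it, fix a finite set $\Phi\ni1$ of nonzero real-analytic functions on $U$, scaled so that $|\varphi|\le1$ on $\Kc$. A typical choice is the set of monomials up to a fixed degree in the generators of one state. We consider \eqref{eq:model} with
\begin{equation}
\label{eq:local}
M_l(\x)=\prod_{j=1}^n\varphi_{l,j}(x_j),\qquad \varphi_{l,j}\in\Phi,\qquad |\{j:\varphi_{l,j}\ne1\}|\le D .
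\end{equation}
Choose a basis $e_0=1,e_1,\dots$ of $V=\spn_\C\Phi$ from $\Phi$, and extend it by products to a basis $\mathbf e$ of $W=\spn_\C\{\varphi\varphi':\varphi,\varphi'\in\Phi\}$. The functions $e_b(\x)=\prod_je_{b_j}(x_j)$ with all factors in $V$ form the \emph{reduced library}, which contains no redundant monomials. We write $\|\cdot\|$ for the $\ell_1$-norm of the coefficients in the functions $e_b$. Note that $s$ counts monomials before this reduction, which can increase their number exponentially in $D$.

For $w$ uniform on $[-\rho,\rho]$, let $G(a)=\E[\mathbf e(a+w)\mathbf e(a+w)^\top]$. We replace \eqref{eq:stat} by
\begin{equation}
\label{eq:stat2}
T_{S,b}=\frac1N\sum_{t=1}^Ny_t^2\prod_{j\in S}\big(G(a_{t,j})^{-1}\mathbf e(x_{t,j})\big)_{b_j},\qquad |S|\le k,
\end{equation}
and select indices by the same rule, stopping if more than $sD$ are selected. We then apply least squares to those functions of the reduced library that involve at most $D$ states, all of them selected. Coefficients of modulus below $\beta/2$ are set to zero.

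\begin{theorem}[Quasi-polynomial exact recovery]
\label{thm:quasi}
Let Assumptions~\ref{ass:model} and~\ref{ass:data} hold with monomials \eqref{eq:local}, and let the nonzero coefficients of $f$ in the reduced library have modulus at least $\beta$. Put
\[
L=1+\ln s,\qquad R=2^Ds\,\big(2+(B+\sigma)/\beta\big).
\]
There are constants $C',C$, depending only on $\Phi$, $\mathbf e$, $\Kc$, and $\rho$, such that the following holds for $k=\lceil C'L\rceil$, $\gamma=\beta^2R^{-C'L}$, and $N\ge R^{CL}\ln(n/\delta)$. With probability at least $1-\delta$, the estimate $\hat f$ has the same support as $f$ in the reduced library and
\[
\|\hat f-f\|\le R^{CL}\,\sigma\sqrt{\ln(2/\delta)/N}.
\]
The cost is at most $N(nR)^{CL}$. \hfill$\square$
\end{theorem}
The two theorems complement each other. The exponent in Theorem~\ref{thm:quasi} depends on $\Phi$, and thus on the degree in a single state, whereas \eqref{eq:k} depends on no degree at all. For a finite univariate family, one may also screen as in Theorem~\ref{thm:screen} and then run the regression above, with $\Phi$ containing all monomials of degree at most $D$.

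\paragraph{Limits on the computational cost.}
A statistical query (SQ) algorithm accesses independent data by requesting the means of functions $h(\x,y)\in[-1,1]$, each up to an adversarial error $\tau$ \citep{kearns1998}. With $q$ queries, its cost is measured by $q/\tau^2$ \citep{joshi2024}. After truncating $y^2$ at a large constant, the screening \eqref{eq:stat} is such an algorithm, with $q=\Oc(n^k)$ and $\tau$ independent of $n$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\x$ be uniform on $[-\pi,\pi]^n$, let $\sigma>0$, and let $y=\cos(\vv^\top\x)+\epsilon$, where $\vv\in\{0,\pm1\}^n$ has exactly $k\ge1$ nonzero entries.
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep,topsep=2pt]
\item The function $\cos(\vv^\top\x)$ is a linear combination of $2^{k-1}$ monomials in the $\cos x_j$ and $\sin x_j$. It is also a linear combination of $k$ products of shifted cosines.
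\item An SQ algorithm that finds the active set with probability at least $2/3$ for every such $\vv$ has $q/\tau^2\ge\sigma\big(\frac23\binom nk-1\big)$.
\item For $0<\alpha\le\sigma/e$, there is a randomized map, independent of $\vv$, that turns $N$ independent pairs $(\x,\ \vv^\top\x+\Nc(0,\alpha^2)\bmod 2\pi)$ into $N$ independent pairs $(\x,y)$, up to total variation distance $Ne^{-1/(2\alpha^2)}$. \hfill$\square$
\end{enumerate}
\end{theorem}
Representations with $k$ products as in (i) go back to \citet{mohlenkamp2005}, and (ii) uses the standard orthogonality argument of \citet{blum1994}. Table~\ref{tab:exponents} compares the resulting lower bounds with Theorems~\ref{thm:witness} and~\ref{thm:screen}.

\begin{table}[t]
\centering
\caption{Dimension exponents for $s$ monomials in univariate generators. The lower bounds hold for SQ algorithms when $D$ and the norm bounds admit the models of Theorem~\ref{thm:lower}.}
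\label{tab:exponents}
\smallskip
\begin{tabular}{lcc}
\toprule
generators & upper bound & lower bound\\
\midrule
no nonconstant identity $\sum_au_a^2=1$ & $1$ & --\\
any fixed list, with pole number $c$ & $1+\lfloor c\ln s\rfloor$ & --\\
$x$, $\cos x$, $\sin x$ & $1+\lfloor 8\ln s\rfloor$ & $1+\lfloor\log_2s\rfloor$\\
unknown & $s$ & $s$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[General algorithms]
The input in (iii) is the learning with errors (LWE) problem on the torus with a $k$-sparse secret. \citet[Corollary~4, Lemmas~15 and~16]{gupte2022} reduce standard LWE in dimension $\ell$ with modulus $q_0$ to this problem when $k\log(n/k)$ is sufficiently large compared with $\ell\log q_0$. Take $k=\lceil\log_2n\rceil$, so that $s$ and $2^D$ are $\Oc(n)$, and take $q_0$ and $1/\alpha$ to be suitable powers of $\log n$. Through their reduction, a version of Theorem~\ref{thm:quasi} with cost polynomial in $n$, $s$, and $2^D$ would attack LWE with polynomial modulus in time $2^{\Oc(\sqrt{\ell\log\ell})}$, contrary to the usual subexponential hardness assumption. Related hardness results for periodic neurons with Gaussian inputs are due to \citet{song2021} and \citet{gupte2022}. \hfill$\square$
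\end{remark}

\section{Examples: Cart-pole, planar arm, and oscillator networks}
\label{sec:example}
\paragraph{Cart-pole.}
In the example of \citet{itani2026}, each acceleration consists of two monomials in $\dot\theta$, $\sin\theta$, $\cos\theta$, and $1/(1+\bar\mu\sin^2\theta)$, with degrees up to five. Suppose that its states are among $n$ measured signals. The library of the true degree then has on the order of $n^5$ columns. Since $s=2$ and $\nu=1$, statistics of pairs of signals already find the active states. This holds for every degree bound $D$, and also if the mass ratio $\bar\mu$ is only known to lie in a compact subset of $(0,\infty)$.

\paragraph{Planar arm.}
In relative joint angles, the gravity torque of the $k$-th link of a planar arm contains $f=\cos(x_1+\dots+x_k)$, which is the function of Theorem~\ref{thm:lower}. Under the uniform law, $E_Sf^2=1/2$ unless $S$ contains all $k$ joints. The proof of Theorem~\ref{thm:witness} can be followed by hand here. The leading coefficient at the pole $e^{\im x_1}=\infty$ is $\frac12e^{\im(x_2+\dots+x_k)}$, whose square has mean zero. Passing to a zero of $\sin x_2$ halves the number of monomials. After $k-1$ such steps, a nonzero constant remains.

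\paragraph{Oscillator networks.}
Consider the generators $\sin(x_i-x_j)$ and $\cos(x_i-x_j)$ on an unknown graph. If each state occurs in at most $\Delta$ factors of each monomial, then $\nu\le1+s\Delta$. Theorem~\ref{thm:screen} applies with $k=s(1+s\Delta)$, however many states a monomial couples.

\section{Conclusion}
\label{sec:conclusion}
The dimension exponent of learning a lifted sparse model is bounded in terms of its sparsity and the overlap of its generators, independently of the total degree. For univariate generators and SQ algorithms, the worst-case exponent is of order $\log s$ for a fixed list and exactly $s$ for unknown generators. These are worst-case guarantees with large constants, which are not explicit in Theorem~\ref{thm:screen}, and we make no claim about speed on small systems. Open questions include the sharp factor in front of $\log s$, the best dependence on $\nu$, and data whose random excitation is not observed.

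\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:witness}}
\begin{proof}
The plan is to construct a finite linear combination $\Lambda$ of point evaluations in few coordinates $\x_S$ such that $\Lambda f^2=Q^2$ for a nonzero function $Q$ of the other coordinates. The first coordinate is treated at a pole, so that $\Lambda$ annihilates functions that do not depend on $x_i$. This may make $Q$ complex. We then remove terms until $Q$ has constant phase, at which point $Q^2$ cannot average to zero.

\step{Step 1 (Eliminating a coordinate).}
Let $Q$ be a complex linear combination of monomials in the generators, some of whose arguments may already be frozen at real values. Pick a coordinate $x_j$ and freeze its remaining neighbors at real values. After dropping the terms that vanish identically,
\[
Q=\sum_{l=1}^{s'}\xi'_l\,\varphi_l(x_j)\,M'_l,
\]
where the $M'_l$ are monomials in generators that do not have the argument $x_j$, and the $\varphi_l$ are real monomials in a list with pole number at most $c$. Apply Lemma~\ref{lem:arcs} to this list and $\Phi=\{1,\varphi_1,\dots,\varphi_{s'}\}$. Write $Q=\sum_au_a(x_j)Q^{(a)}$ with $u_a\in V$ and linearly independent functions $Q^{(a)}$ of the other coordinates. Put $o_\iota=\min_a\ord_\iota u_a$. Lemma~\ref{lem:arcs}(ii), with $p$ concentrated at $\varphi\in\Phi$, gives
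\begin{equation}
\label{eq:expose}
Q/\varphi\text{ depends on }x_j\quad\Longrightarrow\quad o_\iota<\ord_\iota\varphi\ \text{ for some }\iota\in\Ic .
\end{equation}
Let the arcs act on the variable $x_j$. If $o_\iota$ is finite, the leading coefficient
\[
Q_\iota=[\zeta^{o_\iota}]\iota(Q)=\sum_l\xi'_l\,\big([\zeta^{o_\iota}]\iota(\varphi_l)\big)\,M'_l
\]
is nonzero, and every term with $\ord_\iota\varphi_l>o_\iota$ is absent from it. Since $\iota$ is multiplicative,
\[
[\zeta^{2o_\iota}]\iota(Q^2)=Q_\iota^2 .
\]
Point evaluations span the dual of the finite-dimensional function space $\spn_\C\{\varphi\varphi':\varphi,\varphi'\in\Phi\}$. On this space, $[\zeta^{2o_\iota}]\iota$ is therefore a finite complex combination of evaluations at points of $U$. If $o_\iota<0$, it annihilates the function $1$, so its weights sum to zero. We have thus passed from $Q^2$ to $Q_\iota^2$ by evaluations in at most $\nu$ coordinates, and $Q_\iota$ is again of the form assumed for $Q$.

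\step{Step 2 (The first elimination).}
Let $i$ be active. Freeze the neighbors of $x_i$ at their values in a point where $\partial_if\ne0$. By \eqref{eq:expose} with $\varphi=1$, some arc has $o_\iota<0$. Eliminating $x_i$ with this arc gives a nonzero function $Q$ with at most $s$ terms, and the weights used for $x_i$ sum to zero.

\step{Step 3 (Reaching constant phase).}
Suppose that $Q$ is not a complex multiple of a real function. Then $\bar Q\,\partial_jQ-Q\,\partial_j\bar Q$ is nonzero at some point for some $j$, since otherwise $Q/\bar Q$ would be locally constant and hence constant by analyticity. Freeze the neighbors of $x_j$ at their values in this point. The ratio $Q/\bar Q$ still depends on $x_j$. As the $\varphi_l$ are real, $Q/\varphi_l$ depends on $x_j$ for every $l$.

By \eqref{eq:expose}, each of the $s'$ terms has an arc $\iota_l$ with $o_{\iota_l}<\ord_{\iota_l}\varphi_l$. By Lemma~\ref{lem:arcs}(i), the arcs of at least $\max\{1,s'/c\}$ terms have the same order vector on $\Phi$. Among these arcs, choose one with the smallest $o_\iota$. Eliminating $x_j$ with it removes all of these terms and leaves a nonzero function. After $h$ repetitions, the number of terms is at least one and at most $\min\{s-h,\,se^{-h/c}\}$. The process therefore stops after at most $\min\{s-1,\lfloor c\ln s\rfloor\}$ repetitions.

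\step{Step 4 (Conclusion).}
Let $S$ be the set of frozen or eliminated indices, whose size is at most \eqref{eq:k}, and let $\Lambda$ be the composition of all evaluations. Then $\Lambda f^2=\lambda^2Q_0^2$ with $\lambda\in\C\setminus\{0\}$ and a nonzero, real-valued, real-analytic function $Q_0$ of $\x_{S^c}$. The zero set of $Q_0$ has Lebesgue measure zero. For absolutely continuous $\mu$, we obtain
\[
\Lambda E_Sf^2=\lambda^2\int Q_0^2\,\dd\mu\ne0 .
\]
By Step~2, $\Lambda$ annihilates all functions of $\x_S$ that do not depend on $x_i$. Hence $S$ is a witness.

For the last statement, write $f=\sum_au_a(x_i)f_a$ with $u_a\in\R[\Gc]$ and real functions $f_a$ of the other coordinates that are orthonormal in $L^2(\mu)$. Some $u_a$ is nonconstant, so $E_{\{i\}}f^2=\sum_au_a^2$ is nonconstant by hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}
\begin{proof}
\textbf{Step 1 (Conditional means).}
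Let $\lambda$ be the empirical law of $\av_1,\dots,\av_N$. Replace each summand in \eqref{eq:stat} by its mean given $\av_t$ and the earlier samples. If $b_i\ge1$, the contribution of $\sigma^2$ vanishes, and the result is
\[
\bar T_{S,b,b'}(f,\lambda)=\int\E_\w\Big[f(\av+\w)^2\prod_{j\in S}a_j^{\,b'_j}\chi_{b_j}(w_j)\Big]\,\lambda(\dd\av).
\]
This is zero if $i$ is inactive, because $\chi_{b_i}(w_i)$ has mean zero.

\step{Step 2 (A nonzero statistic).}
Let $i$ be active with a witness $S$ of size at most $k$, and let $\lambda$ be any law on the admissible points $\av$. Suppose that $\bar T_{S,b,b'}(f,\lambda)=0$ for all multi-indices $b,b'$ with $b_i\ge1$. For $\av\sim\lambda$, let $F_{\av_S}$ be the function $E_Sf^2$ formed with the conditional law of $\av+\w$ given $\av_S$, which is absolutely continuous. For each such $b$, the bounded function
\[
\av_S\mapsto\E_\w\Big[F_{\av_S}(\av_S+\w_S)\prod_{j\in S}\chi_{b_j}(w_j)\Big]
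\]
is orthogonal to all polynomials under the law of $\av_S$, so it vanishes almost surely. There are countably many $b$. Hence, for some $\av_S$, the function $F_{\av_S}$ does not depend on $x_i$ on the box $\av_S+[-\rho,\rho]^S$. Being real-analytic, it does not depend on $x_i$ anywhere, which contradicts the choice of $S$.

\step{Step 3 (A uniform margin).}
After relabeling, $i=1$ and \eqref{eq:model} involves only the first $r=\min\{n,\nu sD\}$ coordinates. The other coordinates can be removed from $S$ and $\lambda$. There are finitely many values of $r$ and finitely many patterns of arguments. The models on $\Kc^r$ that satisfy the $\beta$-condition for $i=1$ thus form a compact set in the uniform norm. The laws $\lambda$ form a weakly compact set, and each $\bar T_{S,b,b'}$ is jointly continuous. By Step~2, the open sets $\{|\bar T_{S,b,b'}|>1/p\}$ with $p\in\mathbb N$, $1\in S$, $|S|\le k$, and $b_1\ge1$ cover the product of these compact sets. A finite subcover gives $m$ and $\gamma$ such that every active $i$ has a statistic in \eqref{eq:stat} with $b_i\ge1$ and $|\bar T|\ge\gamma$, for all $f$ and $\lambda$.

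\step{Step 4 (Concentration).}
If martingale differences $d_t$ satisfy $\E[e^{|d_t|/K}\mid\text{past}]\le2$, expanding the exponential gives $\E[e^{ud_t}\mid\text{past}]\le1+u^2K^2$ for $|u|\le1/K$. By Chernoff's bound,
\begin{equation}
\label{eq:bernstein}
\Pr\Big(\Big|\frac1N\sum_{t=1}^Nd_t\Big|\ge\frac\gamma2\Big)\le2\exp\Big(-\frac{N\gamma^2}{16K^2}\Big),\qquad 0<\gamma\le K .
\end{equation}
This applies to each $T-\bar T$ with $K$ independent of $n$, since $f$ and the weights are bounded and the noise is Gaussian. There are at most $(2(m+1)^2n)^k$ statistics. A union bound shows that all deviations are below $\gamma/2$ with probability at least $1-\delta$ when $N\ge\Gamma\ln(n/\delta)$. The selection is then correct by Steps~1 and~3, and each statistic costs $\Oc(N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quasi}}
Leading coefficients can be arbitrarily small, so the proof of Theorem~\ref{thm:witness} does not give a margin directly. We instead evaluate at a fixed small distance from the zeros and poles, and we replace the number of terms by a potential in the style of multiplicative weights \citep{arora2012}.

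We rescale so that $\beta=1$. The letter $C$ denotes constants that depend only on $\Phi$, $\mathbf e$, $\Kc$, and $\rho$ and may change between occurrences. Let $\mu$ be any mixture of uniform laws on admissible boxes $\av+[-\rho,\rho]^n$. Since $|e_b|\le1$ on $\Kc^n$, we have $\sup_{\Kc^n}|Q|\le\|Q\|$ and $\|E_SQ\|\le\|Q\|$.

Let $\Vc$ be the complex span of those functions in the reduced library whose coordinates all occur in a single $M_l$. Then $\dim\Vc\le sC^D$. A \emph{submonomial} is obtained from some $M_l$ by replacing factors with $1$. There is a number $H$ with $sD\le H\le R^C$ such that, for all submonomials $M$ and all $Q,Q'\in\Vc$,
\begin{equation}
\label{eq:H}
\|M\|\le H,\qquad \|QQ'\|\le H\|Q\|\|Q'\|,\qquad \|Q\|\le H\|Q\|_{L^2(\mu)} .
\end{equation}
The first two bounds follow by expanding at most $D$ factors in the basis. For the third, $G(a)$ is positive definite by analyticity, uniformly in $a$ by compactness. On a single box, orthonormalize $1,e_1,\dots$ in each coordinate. Products of the resulting functions give an orthonormal basis of $\Vc$ whose elements have $\|\cdot\|\le C^D$. Thus $\|Q\|^2\le C^{2D}\dim\Vc\int|Q|^2\dd\mu$, and this inequality passes to mixtures.

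Apply Lemma~\ref{lem:arcs} with $\z=\Phi$, and fix an integer $\bar o\ge1$ with $|\ord_\iota\varphi|\le\bar o$ for all $\iota$ and $\varphi$. Put $Y=R^{C_0}$. Since $R\ge4$, a sufficiently large constant $C_0$ makes $Y$ exceed any prescribed power of $CH(1+B)$.

\begin{lemma}[Quantitative phase reduction]
\label{lem:phase}
For sufficiently large $C_0$, there is a constant $C_1\ge1$ with the following property. Let $Q=\sum_{l=1}^s\xi'_lM'_l$ with submonomials $M'_l$ and complex coefficients $|\xi'_l|\le Y$. If $\|Q\|\ge Y^{-AL}$ with $A\ge1$, then there is a set $S$ of coordinates occurring in the $M'_l$ such that
\[
|S|\le C_1AL,\qquad \|E_SQ^2\|\ge Y^{-C_1AL}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1 (Order vectors).}
Call $o\in\{-\bar o,\dots,\bar o\}^\Ic$ \emph{terminal} if some probability vector $p$ on $\Phi$ satisfies $o_\iota\ge\sum_\varphi p_\varphi\ord_\iota\varphi$ for all $\iota$. There are finitely many $o$, and the probability simplex is compact. Hence there is a constant $g\in(0,1]$ such that, for every nonterminal $o$ and every $p$,
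\begin{equation}
\label{eq:gap}
\sum_\varphi p_\varphi(\ord_\iota\varphi-o_\iota)\ge g\qquad\text{for some }\iota\in\Ic .
\end{equation}
For terminal $o$, the vector $p$ can be chosen rational. By Lemma~\ref{lem:arcs}(ii), each nonzero element $u$ of
\[
V_o=\{u\in V:\ord_\iota u\ge o_\iota\text{ for all }\iota\}
\]
then has constant $(u/\bar u)^d$, so it is a complex multiple of a real function. If $V_o$ contained independent real functions $u,u'$, then $u+\im u'$ would violate this. Thus $V_o\subseteq\C\psi$ for a nonzero real function $\psi\in V$.

Let $\eta\in(0,1)$ be as chosen in Step~2, and let the arcs act on a coordinate $x_j$. Define $o_\iota$ as the smallest $q<\bar o$ with $\|[\zeta^q]\iota(Q)\|>\eta\|Q\|$, and as $\bar o$ if there is none. We call $o$ the order vector of $Q$ at $j$. If $Q$ does not depend on $x_j$, then $o=0$, which is terminal.

\step{Step 2 (All order vectors are terminal).}
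The space $V_o$ is the common kernel of the functionals $[\zeta^q]\iota$ with $-\bar o\le q<o_\iota$. For a projection $P_o$ of $V$ onto $V_o$, the map $\mathrm{id}-P_o$ is therefore a combination of these functionals with fixed vector coefficients. Applying it in the variable $x_j$ shows that $Q$ is within $C\eta\|Q\|$ of a function $\psi_j(x_j)Q'$, where $\psi_j$ is real and $Q'$ does not depend on $x_j$.

Let $\mu_0$ be the uniform law on one admissible box. The orthogonal projections in $L^2(\mu_0)$ onto the functions of the form $\psi_j(x_j)Q'$ commute. Their product over the at most $sD\le H$ occurring coordinates maps $Q$ to a complex multiple of $\prod_j\psi_j(x_j)$, and it moves $Q$ by at most $CH\eta\|Q\|$ in $L^2(\mu_0)$. After multiplying $Q$ by a constant of modulus one, we thus have $\|\Imag Q\|_{L^2(\mu_0)}\le CH\eta\|Q\|$. Since $\Imag Q\in\Vc$, \eqref{eq:H} gives $|\Imag Q|\le C_2H^2\eta\|Q\|$ on $\Kc^n$ for a constant $C_2\ge1$. With $\eta=1/(2C_2H^3)$, we obtain
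\begin{equation}
\label{eq:terminal}
\Big|\int Q^2\dd\mu\Big|\ge\int|Q|^2\dd\mu-2\int(\Imag Q)^2\dd\mu\ge\frac{\|Q\|^2}{2H^2}.
\end{equation}

\step{Step 3 (Some order vector is not terminal).}
Put $\vartheta=g/(8\bar o^2)$ and $\varepsilon=\vartheta/\ln Y\le1$, and define
\[
Z=\sum_{l=1}^s\Big(\frac{H|\xi'_l|}{\|Q\|}\Big)^{\varepsilon}.
\]
We always have $Z\ge1$, because $\|Q\|\le H\sum_l|\xi'_l|$ and $\varepsilon\le1$. Suppose that the order vector $o$ at $j$ is not terminal. Let $p_\varphi$ be the fraction of $Z$ contributed by the terms whose factor in $x_j$ is $\varphi$, and choose $\iota$ by \eqref{eq:gap}. Then $o_\iota<\bar o$, so $\|[\zeta^{o_\iota}]\iota(Q)\|>\eta\|Q\|$. For large $C_0$, all series $\iota(u)$, $u\in W$, converge on $0<|\zeta|\le2/Y$. Cauchy's estimate gives a point $\zeta_0$ with $|\zeta_0|=1/Y$ such that $Q^+=\iota(Q)(\zeta_0)$ satisfies
\begin{equation}
\label{eq:cauchy}
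\|Q^+\|\ge\eta\,Y^{-o_\iota}\|Q\| .
\end{equation}
The function $Q^+$ is again a combination of $s$ submonomials. Each factor $\varphi(x_j)$ has been replaced by a number of modulus at most $CY^{-\ord_\iota\varphi}$, which we absorb in the coefficient. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$ and \eqref{eq:gap}, the new potential satisfies
\[
\frac{Z^+}{Z}\le\Big(\frac C\eta\Big)^{\varepsilon}\sum_\varphi p_\varphi\,e^{-\vartheta(\ord_\iota\varphi-o_\iota)}
\le\Big(\frac C\eta\Big)^{\varepsilon}\big(1-\vartheta g+4\vartheta^2\bar o^2\big)
=\Big(\frac C\eta\Big)^{\varepsilon}\Big(1-\frac{\vartheta g}2\Big).
\]
Choose $C_0$ so that $Y\ge(C/\eta)^{4/g}$. Then $(C/\eta)^\varepsilon\le e^{\vartheta g/4}$, and hence $Z^+\le e^{-\vartheta g/4}Z$.

\step{Step 4 (Iteration).}
Initially, $\ln Z\le\ln s+\vartheta(2+AL)\le4AL$. Step~3 uses no bound on the coefficients, so it can be repeated until all order vectors are terminal. Since $Z\ge1$, this happens after $h\le16AL/(\vartheta g)$ repetitions, which use distinct coordinates forming a set $S$. By \eqref{eq:cauchy}, the final function $Q^\star$ has $\|Q^\star\|\ge Y^{-(\bar o+1)h}\|Q\|$. Each evaluation $u\mapsto\iota(u)(\zeta_0)$ is multiplicative and has norm at most $Y^{2\bar o+1}$ on $W$. Together, these evaluations map $E_SQ^2$ to $\int(Q^\star)^2\dd\mu$. By \eqref{eq:terminal},
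\[
\|E_SQ^2\|\ge Y^{-(4\bar o+3)h}\,\frac{\|Q\|^2}{2H^2}\ge Y^{-C_1AL}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
\textbf{Step 1 (The margin).}
Let $i$ be active, and let the arcs act on $x_i$. Some coefficient of $f$ with $b_i\ge1$ has modulus at least one. By Lemma~\ref{lem:arcs}(ii), the functionals $[\zeta^q]\iota$ with $q<0$ have only the constants as their common kernel in $V$. The coordinate functionals of $e_1,e_2,\dots$ on $V$ are thus linear combinations of them. Hence there is an arc $\iota$ such that $f_q=[\zeta^q]\iota(f)$ has norm at least $1/C\ge1/Y$ for some $q<0$.

Define $A_{-1}=1$ and $A_{q-1}=C_1A_q+2$. Let $q\in\{-\bar o,\dots,-1\}$ now be the smallest index with $\|f_q\|\ge Y^{-A_qL}$. We have
\[
[\zeta^{2q}]\iota(f^2)=f_q^2+2\sum_{-\bar o\le q'<q}f_{q'}f_{2q-q'} .
\]
By minimality of $q$, \eqref{eq:H}, and $\|f\|\le HB$, the second term has norm at most
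\[
CH^2B\,Y^{-A_{q-1}L}\le\tfrac12Y^{-C_1A_qL}.
\]
The function $f_q$ is a combination of $s$ submonomials without $x_i$, with coefficients bounded by $CB\le Y$. Lemma~\ref{lem:phase} gives a set $S'\not\ni i$ with $|S'|\le C_1A_qL$ and $\|E_{S'}f_q^2\|\ge Y^{-C_1A_qL}$. For $S=S'\cup\{i\}$, it follows that
\[
\big\|[\zeta^{2q}]\iota(E_Sf^2)\big\|=\big\|E_{S'}[\zeta^{2q}]\iota(f^2)\big\|\ge\tfrac12Y^{-C_1A_qL}.
\]
The functional $[\zeta^{2q}]\iota$ has norm at most $C$ on $W$ and annihilates $e_0$. Moreover, $E_Sf^2$ has at most $C^{|S|}$ coefficients, and $A_q\le C$. For a suitable constant $C'$, we conclude that $|S|\le k$ and that $E_Sf^2$ has a coefficient with $b_i\ge1$ of modulus at least $\gamma=R^{-C'L}$. This holds for every admissible mixture $\mu$. If $i$ is inactive, all coefficients with $b_i\ge1$ vanish.

\step{Step 2 (Screening).}
Given $\av_t$ and the earlier samples, the coordinates of $\x_t$ are independent, and $G(a_{t,j})^{-1}\mathbf e(x_{t,j})\mathbf e(x_{t,j})^\top$ has the identity matrix as its mean. For $b\ne0$, the average of the conditional means in \eqref{eq:stat2} is therefore the coefficient of $e_b$ in $E_Sf^2$, where $\mu$ is the average of the $N$ conditional laws of the $\x_t$. Since $|f|\le B$ on $\Kc^n$, the bound \eqref{eq:bernstein} applies with $K=C^k(1+B+\sigma)^2\le R^{CL}$. There are at most $(Cn)^k$ statistics. For $N\ge R^{CL}\ln(n/\delta)$, the selected set thus equals $J$ with probability at least $1-\delta/2$.

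\step{Step 3 (Regression).}
Consider the fixed library belonging to the true set $J$. Its span contains $f$. Since $|J|\le sD$, its size $m_J$ is at most $(Cs)^D\le R^{CL}$. The argument for \eqref{eq:H} shows that its Gram matrix under every admissible box has smallest eigenvalue at least $R^{-CL}$. The library functions are bounded by one. By the Azuma--Hoeffding inequality and its sub-Gaussian version, the following two bounds hold with probability at least $1-\delta/2$. All entries of the empirical Gram matrix are within $C\sqrt{\ln(2m_J/\delta)/N}$ of the averages of their conditional means, and
\[
\Big|\frac1N\sum_{t=1}^N\epsilon_te_b(\x_t)\Big|\le C\sigma\sqrt{\ln(2m_J/\delta)/N}\qquad\text{for all library functions }e_b .
\]
For $N$ as stated, the empirical Gram matrix then retains half of the eigenvalue bound, and the least-squares error in $\|\cdot\|$ is at most $R^{CL}\sigma\sqrt{\ln(2/\delta)/N}$. Enlarging the constant in the sample size makes this smaller than $1/2$. Thresholding then removes exactly the coefficients whose true value is zero, which does not increase the error. The total cost is $\Oc(N(Cn)^k+Nm_J^2+m_J^3)\le N(nR)^{CL}$.
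\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{(i) Representations.}
The real part of $\prod_{j:v_j\ne0}(\cos x_j+\im v_j\sin x_j)$ has $2^{k-1}$ terms. Moreover,
\[
\cos(\vv^\top\x)=\frac{2^{k-1}}k\sum_{l=0}^{k-1}(-1)^l\prod_{j:v_j\ne0}\cos\Big(v_jx_j+\frac{\pi l}k\Big).
\]
Indeed, expand the cosines into exponentials. A term with $r$ negative signs in its exponent acquires the factor $\sum_le^{-2\pi\im lr/k}$, which equals $k$ for $r\in\{0,k\}$ and vanishes otherwise.

\smallskip\noindent\emph{(ii) Statistical queries.}
Restrict to the $\binom nk$ vectors with entries in $\{0,1\}$. Let $p_\theta$ be the density of $\Nc(\cos\theta,\sigma^2)$, and let $\bar p$ be its average over a uniform angle $\theta$. Under the reference law $P_0$, let $y\sim\bar p$ be independent of $\x$. The data law has density $\ell_\vv=p_{\vv^\top\x}(y)/\bar p(y)$ with respect to $P_0$. Distinct vectors $\vv,\vv'$ are linearly independent, so the angles $\vv^\top\x$ and $\vv'^\top\x$ are independent and uniform modulo $2\pi$. The functions $\ell_\vv-1$ are thus orthogonal in $L^2(P_0)$, and
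\[
\|\ell_\vv-1\|_{L^2(P_0)}^2\le\int\max_\theta p_\theta(y)\,\dd y-1=\frac2{\sigma\sqrt{2\pi}}\le\frac1\sigma .
\]
By Bessel's inequality, the mean of a query differs by more than $\tau$ from its mean under $P_0$ for at most $1/(\sigma\tau^2)$ vectors. Let the oracle return the mean under $P_0$ whenever this is allowed. For a fixed random seed, the algorithm then gives the same output for all but $q/(\sigma\tau^2)$ vectors, and this output is correct for at most one vector. Averaging over the seed and over $\vv$ gives $\frac23\binom nk\le1+q/(\sigma\tau^2)$.

\smallskip\noindent\emph{(iii) From phase noise to additive noise.}
Put $\theta=\vv^\top\x$. Write the given label as $\phi=\theta+B'_{\alpha^2}$ modulo $2\pi$, where $B'$ is a standard Brownian motion. Draw an independent standard Brownian motion $B''$ and an independent standard normal variable $\omega$. With $\Theta(u)=\int_0^ue^{2B''_r}\dd r$, output $\x$ and
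\[
y=e^{B''_{\alpha^2}}\cos\phi+\omega\sqrt{\max\{0,\sigma^2-\Theta(\alpha^2)\}} .
\]
By It\^o's formula, $e^{B''_u}\cos(\theta+B'_u)$ is a continuous martingale with quadratic variation $\Theta(u)$. By the Dambis--Dubins--Schwarz theorem \citep[Chapter~V]{revuz1999}, it is a standard Brownian motion started at $\cos\theta$ and read at the time $\Theta(u)$. Continue this motion independently after the stopping time $\Theta(\alpha^2)$. This couples $y$ with its value at time $\sigma^2$, which has law $\Nc(\cos\theta,\sigma^2)$, unless $\Theta(\alpha^2)>\sigma^2$. The latter event implies $\max_{u\le\alpha^2}B''_u>\ln(\sigma/\alpha)\ge1$ and thus has probability at most $e^{-1/(2\alpha^2)}$. A union bound over the samples completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arcs}}
\begin{proof}
We use three standard facts \citep{hartshorne1977}. A normal variety is smooth in codimension one, a rational function on it is regular away from its polar divisors, and a regular function on a projective variety is constant.

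Let $X$ realize the pole number, with divisors $X_1,\dots,X_{c'}$, $c'\le c$, and let $v_j$ be the order of vanishing along $X_j$. Outside these divisors, the elements of $\C[\z]$ are regular and the monomials have no zeros. Choose a point of $X_j$ at which $X$ and $X_j$ are smooth and which lies on none of the other divisors. Take holomorphic coordinates $(\zeta,\mathbf r)$ on a small polydisc around it such that $X_j=\{\zeta=0\}$. There, each nonzero $u\in\C[\z]$ has the form $\zeta^{v_j(u)}\tilde u(\zeta,\mathbf r)$, where $\tilde u$ is holomorphic and $\tilde u(0,\cdot)\not\equiv0$. If $u$ is a monomial, then $\tilde u$ has no zeros. Fixing $\mathbf r$ therefore defines an arc $\iota$ with $\ord_\iota u\ge v_j(u)$, and equality holds for monomials. Any collection of such arcs satisfies (i).

Let $V^q=\{u\in V:v_j(u)\ge q\}$. The functionals $u\mapsto(\zeta^{-q}u)(0,\mathbf r)$ on $V^q$ have the common kernel $V^{q+1}$. Since $V$ is finite-dimensional, finitely many $\mathbf r$ give the same kernel, and $V^q\ne V^{q+1}$ for only finitely many $q$. Let $\Ic$ consist of the corresponding arcs for all $j$ and $q$. For each nonzero $u\in V$ and each $j$, some arc belonging to $X_j$ then has $\ord_\iota u=v_j(u)$. Under the hypothesis of (ii), the function $u^d/\prod_\varphi\varphi^{dp_\varphi}$ thus has no pole along any $X_j$. It has no other poles, so it is constant.
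\end{proof}
\end{document}
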